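\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\adj}{\operatorname{adj}}

\title{\LARGE \bf
A Continuous-Time Willems' Lemma from the Minimal Number of Samples at Any Sampling Period
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this paper, it is shown that $(m+1)(2n+1)-1$ equally spaced, noise-free output samples determine all input-output trajectories of a controllable continuous-time linear system with $m$ inputs and order at most $n$, provided that the input is suitably chosen. One explicit input works for every order, every initial state and every sampling period, with no bound on the poles. For $m=1$, it can be taken as $1/(1+t)$. The number of samples is that of the discrete-time Willems' lemma, and no input and sampling instants fixed in advance achieve the same with fewer. For $m=1$, the smooth inputs that attain this number for all orders, periods and starting times are, up to sign, exactly the Laplace transforms of positive measures with infinite support. Finally, a polynomial input and $\lfloor n/2\rfloor$ additional samples give a Hankel representation of all smooth trajectories that is computed by linear algebra.
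\end{abstract}

\section{INTRODUCTION}

Willems' lemma \cite{Willems2005} states that finitely many measurements from one experiment describe every trajectory of a controllable discrete-time (DT) linear system. To design the experiment, only a bound on the system order is needed. The lemma underlies many methods for data-based stabilization \cite{DePersis2020} and predictive control \cite{Coulson2019}; see the survey \cite{Markovsky2021}. Its excitation condition is necessary if one input must serve all systems \cite{Shakouri2025}, although shorter experiments can be designed online \cite{Camlibel2024}.

A continuous-time (CT) version was obtained by Lopez and M\"uller \cite{Lopez2022}. They arrange shifts of an input-state record by multiples of a period $T$ into a time-varying Hankel matrix. A piecewise constant input gives this matrix full rank at all times, unless $T$ is pathological for the system, and the design of other inputs was left open. Later versions use input-output data together with their derivatives \cite{Lopez2024,Rapisarda2023,Schmitz2024,Yang2026}. Derivatives can be avoided by filtering \cite{Wang2025} or by Hankel integral operators \cite{Engeln2026}. All of these results need more than finitely many values of the measured signals: they need a continuous record, or derivatives or integrals of it. When only samples are available, these quantities are approximated, as discussed in \cite[Sec.~IV-C]{Lopez2022}.

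It is therefore natural to ask whether finitely many samples can determine a CT system exactly, with no more prior knowledge than in discrete time. The obstacle is aliasing. If the input is held constant between samples, different CT systems produce identical samples, however long the experiment is. The usual remedy is to bound the imaginary parts of the poles or to assume additional structure \cite{Yue2016,Zeng2022}. The closest results known to us show that multisine inputs allow identification beyond the Nyquist frequency \cite{Gonzalez2021,Gonzalez2024}. They concern stable systems in steady state. For analytic models with $r$ parameters, $2r+1$ generic experiments are also known to suffice \cite{Sontag2002}, but this gives neither an explicit experiment nor its minimal length for linear systems.

In this paper, we answer the question and find the exact number of samples. Let $m$ be the number of inputs, let $n$ be the order, and define
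\begin{equation}
	N^\star := (m+1)(2n+1)-1.
	\label{nstar}
\end{equation}
Our inputs are Laplace transforms of positive measures. For controllable systems and noise-free data, we prove the following.
\begin{itemize}
	\item These inputs give the rank condition of \cite{Lopez2022} for every period $T$, including pathological ones (Theorem~\ref{thmpe}).
	\item With these inputs, $N^\star$ equally spaced output samples determine all CT input-output trajectories, for every $T$ and every initial state (Theorem~\ref{thmmain}).
	\item With a polynomial input, $N^\star+\lfloor n/2\rfloor$ samples give a constant Hankel matrix that generates all smooth CT trajectories (Theorem~\ref{thmhankel}).
	\item No experiment fixed in advance determines all systems of order $n$ from fewer than $N^\star$ samples (Theorem~\ref{thmlower}).
	\item For $m=1$, and up to sign, no other smooth input attains the minimal length for all orders, periods and starting times (Theorem~\ref{thmchar}).
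\end{itemize}
The number $N^\star$ is also what the DT lemma requires for windows of length $n+1$. Thus, removing aliasing costs no additional samples.

Section~\ref{secprel} contains notation and known results. The sampled-data lemma is developed in Section~\ref{secmain}, and the converse results are proven in Section~\ref{secconv}. Section~\ref{secdisc} discusses state measurements and practical aspects, and Section~\ref{secconc} concludes the paper.

\section{PRELIMINARIES}
\label{secprel}

This section fixes the notation, derives an exact equation for the samples of a CT system, and recalls the existing lemmas.

\subsection{Definitions}

For a period $T>0$, let $\sigma f(t):=f(t+T)$, $\Delta:=\sigma-1$ and $\partial:=d/dt$. The imaginary unit is $\imath$, and \emph{smooth} means infinitely differentiable. For a sequence $\{z_i\}_{i=0}^{N-1}$, the Hankel matrix of depth $L$ is
\begin{equation*}
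	H_L(z):=\begin{bmatrix} z_0 & \cdots & z_{N-L}\\ \vdots & & \vdots\\ z_{L-1} & \cdots & z_{N-1}\end{bmatrix}.
\end{equation*}
The sequence is persistently exciting (PE) of order $L$ if this matrix has full row rank.

A real function has at least $\kappa$ \emph{sign changes} on a subset of $\R$ if its values at some $\kappa+1$ increasing points of the set are nonzero and alternate in sign. A \emph{real exponential polynomial} is a finite sum $\sum_l p_l(s)e^{c_ls}$ with real polynomials $p_l$ and distinct real $c_l$. If it is not identically zero, it has fewer than $\sum_l(\deg p_l+1)$ real zeros \cite[Part~V, Problem~75]{Polya1976}.

\subsection{Sampled trajectories of continuous-time systems}

We study the system
\begin{equation}
	\dot x(t)=Ax(t)+Bu(t),\quad y(t)=Cx(t)+Du(t),
	\label{sys}
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$ and transfer function $G$. If $(A,B)$ is controllable, the input-output trajectories of (\ref{sys}) are those of any minimal realization of $G$. In our input-output results, $n$ may be an upper bound on the order, since controllable and unobservable modes can always be appended.

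Let $\chi$ be a real monic polynomial with roots $\lambda_1,\ldots,\lambda_\nu$, and set $\chi_T(z):=\prod_k(z-e^{\lambda_kT})$. For $\lambda\in\mathbb{C}$, define
\begin{align*}
	K_\lambda f(t)&:=\int_0^T e^{\lambda(T-\tau)}f(t+\tau)\,d\tau,\\
	\beta_\lambda(s)&:=\int_0^T e^{\lambda(T-\tau)+s\tau}\,d\tau=\frac{e^{sT}-e^{\lambda T}}{s-\lambda}.
\end{align*}
Let $K_\chi:=\prod_kK_{\lambda_k}$ and $\beta_\chi:=\prod_k\beta_{\lambda_k}$. The operator $K_\chi$ multiplies $e^{st}$ by $\beta_\chi(s)$. On smooth functions, the operators $K_\lambda$, $\sigma$ and $\partial$ commute, and integration by parts gives
\begin{equation}
	K_\lambda(\partial-\lambda)=\sigma-e^{\lambda T}.
	\label{ibp}
\end{equation}
Multiplying over the roots, we obtain
\begin{equation}
	\chi_T(\sigma)=K_\chi\,\chi(\partial),\qquad \chi_T(e^{sT})=\beta_\chi(s)\chi(s).
	\label{spline}
\end{equation}
These are standard identities for exponential B-splines \cite{Unser2005}.

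Now take $\chi(s)=\det(sI-A)$ and $Q:=\chi G$, which is a polynomial matrix of degree at most $n$. Applying $\adj(\partial I-A)$ to the state equation shows that $\chi(\partial)y=Q(\partial)u$ for smooth $u$. Hence, for every initial state,
\begin{equation}
	\chi_T(\sigma)y=K_\chi Q(\partial)u.
	\label{sampled}
\end{equation}
At a sampling instant, the left-hand side involves only output samples.

\subsection{Known versions of Willems' lemma}

\begin{thm}[\cite{Willems2005}]
	\label{thmdt}
	Let $w_k=\operatorname{col}(u_k,y_k)$, $k=0,\ldots,N-1$, be a trajectory of the controllable system
	\begin{equation}
		x_{k+1}=Ax_k+Bu_k,\quad y_k=Cx_k+Du_k.
		\label{dtsys}
	\end{equation}
	If $\{u_k\}$ is PE of order $L+n$, then the image of $H_L(w)$ is the set of input-output trajectories of (\ref{dtsys}) of length $L$.
\end{thm}

The hypothesis requires $N\geq(m+1)(L+n)-1$, which equals $N^\star$ for $L=n+1$.

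For a CT trajectory, write $u^t:=\{u(t+iT)\}_{i=0}^{N-1}$ and $x^t:=\{x(t+iT)\}_{i=0}^{N-L}$. In \cite{Lopez2022}, the data are called persistently excited of order $L+n$ if
\begin{equation}
	\operatorname{rank}\begin{bmatrix}H_L(u^t)\\ H_1(x^t)\end{bmatrix}=Lm+n
	\label{pecond}
\end{equation}
for all $0\leq t<T$. The representation in \cite[Thm.~2]{Lopez2022} uses the case $L=1$. Condition (\ref{pecond}) is established in \cite[Lem.~1]{Lopez2022} for piecewise constant PE inputs, assuming that no two eigenvalues of $A$ have imaginary parts that differ by a nonzero multiple of $2\pi/T$.

\begin{rem}
	Even for such $T$, samples obtained with a held input do not determine the system. Consider the real and imaginary parts of $\dot\xi=\lambda\xi+bu$ with $\im\lambda>0$. Replacing $\lambda$ by $\lambda':=\lambda+2\pi\imath/T$ and $b$ by $b\lambda'/\lambda$ leaves every sample $\xi(iT)$ unchanged.
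\end{rem}

\section{WILLEMS' LEMMA FROM FINITELY MANY SAMPLES}
\label{secmain}

We first introduce a class of inputs and show that they are exciting for every period. We then use them to determine the CT trajectories from samples.

\subsection{Persistence of excitation for every sampling period}

\begin{defn}
	\label{deflap}
	Let $J_1,\ldots,J_m$ be disjoint open real intervals with union $J$. Let $\mu$ be a positive Borel measure on $J$ whose restriction to each $J_j$ is not concentrated on a finite set. The signal with components
	\begin{equation*}
		u_j(t)=\int_{J_j}e^{st}\,d\mu(s),\qquad j=1,\ldots,m,
	\end{equation*}
	is a \emph{Laplace input} on the open interval $\I$ if the integrals converge for all $t\in\I$.
\end{defn}

For $m=1$, an example is $u(t)=1/(1+t)$, obtained from $d\mu=e^s ds$ on $(-\infty,0)$. For any $m$, the Lebesgue measure on the intervals $J_j=(-j,1-j)$ gives
\begin{equation}
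	u_j(t)=e^{-(j-1)t}\,\frac{1-e^{-t}}{t}.
	\label{example}
\end{equation}
These signals are bounded by one for $t\geq0$ and depend on neither $n$ nor $T$.

For $s\in J_j$, let $v(s)$ be the $j$th unit vector of $\R^m$, and write
\begin{equation*}
	\langle f\rangle_t:=\int_J e^{st}f(s)\,d\mu(s).
\end{equation*}
Then $u(t)=\langle v\rangle_t$. Since $\I$ is open, $|s|^ke^{st}$ has an integrable bound for $t$ in any compact subset of $\I$. Thus, $\partial$ and $K_\lambda$ can be applied under the integral, and (\ref{sampled}) becomes
\begin{equation}
	\chi_T(\sigma)y(t)=\langle\beta_\chi Qv\rangle_t
	\label{key}
\end{equation}
whenever $[t,t+nT]\subset\I$.

The next lemma rests on the observation that $\beta_\chi$ never changes sign on the real axis, wherever the poles lie. The rest of its proof is the classical sign-change argument for Angelesco systems of measures \cite{Nikishin1991}.

\begin{lem}
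	\label{lemsign}
	Let $\mu$ be as in Definition~\ref{deflap}, and let $\chi$ be any real monic polynomial. Let $f:J\to\R$ coincide on each $J_j$ with a real exponential polynomial and have fewer than $\kappa$ sign changes on $J$. If the integrals $\langle\beta_\chi f\rangle_{t+iT}$, $i=0,\ldots,\kappa-1$, converge absolutely and vanish, then $f=0$.

	The bound on the sign changes holds with $\kappa=md$ if, on each $J_j$, $f$ is identically zero or has fewer than $d$ zeros.
\end{lem}
\begin{proof}
	Let $s$ be real. A real root $\lambda$ of $\chi$ contributes the factor $\beta_\lambda(s)>0$ to $\beta_\chi(s)$. A conjugate pair contributes $|\beta_\lambda(s)|^2$, which can vanish only at $s=\re\lambda$. Hence, $\beta_\chi$ is nonnegative and has finitely many real zeros.

	The set on which $f\neq0$ is a finite union of intervals on which $f$ has constant sign. Choose a point $c_l$ between any two neighboring intervals of opposite sign. For a suitable sign, the polynomial $P(z)=\pm\prod_l(z-e^{c_lT})$ satisfies $P(e^{sT})f(s)\geq0$ on $J$. Since $\deg P<\kappa$, the hypothesis gives
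	\begin{equation*}
		\int_J e^{st}\beta_\chi(s)P(e^{sT})f(s)\,d\mu(s)=0.
	\end{equation*}
	The integrand is nonnegative. If $f$ were not identically zero on some $J_j$, the integrand would be positive there outside a finite set. This contradicts Definition~\ref{deflap}.

	For the last statement, there are at most $d-1$ sign changes within each interval and at most $m-1$ between intervals. The total is at most $md-1$.
\end{proof}

Our first result removes the restriction on $T$ in \cite[Lem.~1]{Lopez2022}.

\begin{thm}
	\label{thmpe}
	Let $(A,B)$ be controllable, let $u$ be a Laplace input on $\I$, and let $N\geq mL(n+1)+L+n-1$. Then (\ref{pecond}) holds for every initial state, every $T>0$ and every $t$ with $[t,t+(N-1)T]\subset\I$. In particular, for $L=1$ it suffices that $N\geq(m+1)(n+1)-1$.
\end{thm}
\begin{proof}
	Let the row vector $[\eta_0\ \cdots\ \eta_{L-1}\ \xi]$ annihilate the matrix in (\ref{pecond}). Then $\sum_l\eta_l\sigma^lu+\xi x$ vanishes at $t+iT$ for $i=0,\ldots,N-L$. Apply $\chi_T(\sigma)$ with $\chi(s)=\det(sI-A)$. By (\ref{spline}) and (\ref{key}),
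	\begin{equation*}
		\langle\beta_\chi\,qv\rangle_{t+iT}=0,\qquad i=0,\ldots,N-L-n,
	\end{equation*}
	where
	\begin{equation*}
		q(s):=\chi(s)\sum_{l=0}^{L-1}e^{lTs}\eta_l+\xi\adj(sI-A)B.
	\end{equation*}
	Each entry of $q$ is identically zero or has fewer than $L(n+1)$ real zeros. There are at least $mL(n+1)$ equations, so Lemma~\ref{lemsign} gives $qv=0$. By analyticity, $q=0$.

	Independence of the exponentials over the polynomials implies $\eta_l=0$ for $l\geq1$. The coefficient of $s^n$ then gives $\eta_0=0$. Finally, $\xi(sI-A)^{-1}B=0$, and controllability yields $\xi=0$.
\end{proof}

\subsection{Willems' lemma for sampled continuous-time systems}

We now assume that only the values $y(iT)$, $i=0,\ldots,N-1$, are measured. Consider the equations
\begin{equation}
	\chi_T(\sigma)y(iT)=\langle\beta_\chi Qv\rangle_{iT},\quad i=0,\ldots,N-n-1.
	\label{data}
\end{equation}
The unknowns are a real monic polynomial $\chi$ of degree $n$ and a real $p\times m$ polynomial matrix $Q$ of degree at most $n$. All other quantities are given by the samples and the chosen input. The following is the main result of the paper.

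\begin{thm}
	\label{thmmain}
	Let $T>0$ and $N\geq N^\star$. Let a Laplace input on $\I\supset[0,(N-1)T]$ be applied to (\ref{sys}) from any initial state. Then (\ref{data}) has a solution, and every solution satisfies $Q/\chi=G$. In particular, all systems of order $n$ that reproduce the samples have the same transfer function.

	If $(A,B)$ is controllable, then signals $\bar u,\bar y$ on any interval form an input-output trajectory of (\ref{sys}) if and only if they form one of a minimal realization of $Q/\chi$.
\end{thm}
\begin{proof}
	By (\ref{key}), the pair $\chi_1(s):=\det(sI-A)$, $Q_1:=\chi_1G$ solves (\ref{data}). Let $(\chi_2,Q_2)$ be any solution. Combine $n+1$ consecutive equations for the first pair using the coefficients of $\chi_{2,T}$. By (\ref{spline}), this gives
	\begin{equation*}
		\chi_{2,T}(\sigma)\chi_{1,T}(\sigma)y(iT)=\langle\beta_{\chi_1\chi_2}\,\chi_2Q_1v\rangle_{iT}
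	\end{equation*}
	for $i=0,\ldots,N-2n-1$. Exchanging the two pairs and subtracting, we obtain
	\begin{equation}
		\langle\beta_{\chi_1\chi_2}(\chi_2Q_1-\chi_1Q_2)v\rangle_{iT}=0
		\label{cross}
	\end{equation}
	for the same indices. There are $N-2n\geq m(2n+1)$ of them, and the entries of $\chi_2Q_1-\chi_1Q_2$ have degree at most $2n$. Applying Lemma~\ref{lemsign} to each row with $d=2n+1$ gives $\chi_2Q_1=\chi_1Q_2$. Hence, $Q_2/\chi_2=G$.

	Any system of order $n$ that reproduces the samples provides a solution of (\ref{data}), and so has transfer function $G$. The last claim holds because $G$ determines the input-output trajectories of a controllable system.
\end{proof}

\begin{rem}
	At a pathological period, a nonzero free response may vanish at all sampling instants. The samples then do not determine the output of the experiment between these instants. By Theorem~\ref{thmmain}, they still determine the set of all trajectories of a controllable system.
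\end{rem}

\subsection{A Hankel representation of the trajectories}

Equation (\ref{data}) is linear in $Q$ but not in $\chi$. We now show that a few more samples give a representation by linear algebra. Let $r:=\lfloor n/2\rfloor$ and $M:=m(2n+1)$. Apply the input
\begin{equation}
	u_j(t)=t^{\,j(2n+1)+r-1},\qquad j=1,\ldots,m,
	\label{poly}
\end{equation}
and record $w:=\operatorname{col}(u,y)$ at $0,T,\ldots,(N-1)T$, where $N=N^\star+r=M+2n+r$. The samples are processed as follows.
\begin{enumerate}
	\item Compute $g_i:=\Delta^{M+r}y(iT)$, $i=0,\ldots,2n-1$, and choose any nonzero $c\in\ker H_n(g)$. Factor $\sum_{l=0}^nc_lz^l=(z-1)^ka(z)$ with $a(1)\neq0$.
	\item Set $F:=a(\sigma)\Delta^r$. Find the vector polynomial $\tilde w$ of degree less than $M+n$ with $\tilde w(iT)=Fw(iT)$ for $i=0,\ldots,M+n-1$.
	\item Set $W_l:=\partial^l\tilde w(0)$, $l=0,\ldots,M+2n-1$. Denote the block rows of $H_{n+1}(W)$ by $R_0,\ldots,R_n$.
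\end{enumerate}
These steps use only the $N$ recorded samples.

\begin{thm}
	\label{thmhankel}
	Let $(A,B)$ be controllable and let the input be (\ref{poly}). For every $T>0$ and every initial state, the steps above are well defined. Moreover, a smooth signal $\bar w=\operatorname{col}(\bar u,\bar y)$ on an interval is an input-output trajectory of (\ref{sys}) if and only if there is a smooth vector $\alpha(t)$ such that
	\begin{equation}
		\begin{bmatrix}R_0\\ \vdots\\ R_{n-1}\end{bmatrix}\dot\alpha(t)=\begin{bmatrix}R_1\\ \vdots\\ R_n\end{bmatrix}\alpha(t),\qquad R_0\alpha(t)=\bar w(t).
		\label{rep}
	\end{equation}
\end{thm}
\begin{proof}
	For the analysis, extend the experiment to all $t\in\R$ with the input (\ref{poly}).

	\textit{The filtered samples are polynomial.} Since $\Delta^{M+r}u=0$, we have $\Delta^{M+r}y(t)=Ce^{At}x_*$ for some $x_*$. By the Cayley--Hamilton theorem for $e^{AT}$, the kernel of $H_n(g)$ is nonzero. For any $c$ in this kernel, the sequence $Ce^{AiT}\sum_lc_le^{AlT}x_*$ vanishes for $i=0,\ldots,n-1$, and hence for all $i\geq0$. This sequence equals $\Delta^{M+k}Fy(iT)$. Therefore, $Fw(iT)$ is a polynomial in $i$ of degree less than $M+k\leq M+n$. It follows that $\tilde w(iT)=Fw(iT)$ for all $i\geq0$.

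	\textit{The interpolant is a CT trajectory.} Separating the nilpotent and invertible parts of $A$, write
	\begin{equation*}
		y(t)=y_P(t)+h(t),\qquad h(t)=\sum_{\lambda\neq0}h_\lambda(t)e^{\lambda t}.
	\end{equation*}
	Here, $(u,y_P)$ is a trajectory with polynomial state, and $h_\lambda$ is a polynomial whose degree is less than the multiplicity of the eigenvalue $\lambda$.

	If $\lambda\neq0$ and $e^{\lambda T}=1$, then $\lambda$ is not real, so its multiplicity is at most $r$. The corresponding term of $h$ is annihilated by $\Delta^r$. Consequently, the sequence $Fh(iT)$ is annihilated by a polynomial in $\sigma$ that does not vanish at $1$. It is also annihilated by a power of $\sigma-1$, because it equals $Fy(iT)-Fy_P(iT)$. The two annihilators are coprime, so the sequence is zero. Thus, the polynomials $\tilde w$ and $\operatorname{col}(Fu,Fy_P)$ agree at all $iT$ and are equal. In particular, $\tilde w$ is a trajectory of (\ref{sys}).

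	\textit{Excitation.} Differentiating (\ref{sys}) repeatedly at $t=0$ shows that $\{W_l\}$ is a trajectory of the DT system (\ref{dtsys}) with the same matrices $A,B,C,D$. Since $a(1)\neq0$, the degree of $Fu_j$ is exactly $j(2n+1)-1$. The polynomials $\partial^iFu_j$, $0\leq i\leq2n$, $1\leq j\leq m$, therefore have each of the degrees $0,\ldots,M-1$ exactly once. Their derivatives at zero form the rows of the input Hankel matrix of depth $2n+1$, which is thus nonsingular. By Theorem~\ref{thmdt}, the image of $H_{n+1}(W)$ is the set of trajectories of (\ref{dtsys}) of length $n+1$.

	\textit{Necessity.} If $\bar w$ is a smooth trajectory of (\ref{sys}), then $\operatorname{col}(\bar w,\ldots,\partial^n\bar w)(t)$ lies in this image for all $t$. Multiplying it by the pseudoinverse of $H_{n+1}(W)$ gives a smooth $\alpha$ with $R_l\alpha=\partial^l\bar w$ for $l\leq n$. This implies (\ref{rep}).

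	\textit{Sufficiency.} From (\ref{rep}), $R_l\alpha=\partial^l\bar w$ for $l\leq n$. We may assume that $(C,A)$ is observable, since removing the unobservable part changes neither the CT nor the DT input-output trajectories. For each $t$, there is then a vector $\bar x(t)$ such that, for $l=0,\ldots,n$,
	\begin{equation*}
		\partial^l\bar y=CA^l\bar x+\sum_{i=0}^{l-1}CA^{l-1-i}B\,\partial^i\bar u+D\,\partial^l\bar u.
	\end{equation*}
	By observability, $\bar x$ is smooth. Differentiating equation $l$ and subtracting equation $l+1$ gives $CA^l(\dot{\bar x}-A\bar x-B\bar u)=0$ for $l<n$. Hence, $\dot{\bar x}=A\bar x+B\bar u$.
\end{proof}

Generating trajectories through a differential equation for $\alpha$ is the idea of \cite{Lopez2022,Lopez2024}. In (\ref{rep}), the matrices are constant and are obtained exactly from samples.

\begin{rem}
	If $A$ has no nonzero eigenvalue in $(2\pi\imath/T)\mathbb{Z}$, for instance if $A$ is Hurwitz, the same proof works with $r=0$. The representation (\ref{rep}) then uses exactly $N^\star$ samples.
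\end{rem}

\section{CONVERSE RESULTS}
\label{secconv}

In this section, we show that the number of samples cannot be reduced. We then show that, for a single input, the positivity in Definition~\ref{deflap} cannot be avoided.

\subsection{The minimal number of samples}

\begin{thm}
	\label{thmlower}
	Fix a piecewise continuous input on $[0,\bar t\,]$, $\bar t>0$, and distinct instants $t_1,\ldots,t_N$ in this interval.
	\begin{enumerate}
		\item[(a)] If $N<(m+1)(n+1)-1$, there are a controllable system of order $n$ and an initial state for which the vectors $\operatorname{col}(u(t_i),x(t_i))$ do not span $\R^{m+n}$.
		\item[(b)] If $N<N^\star$, there are two minimal systems of order $n$ with different transfer functions whose outputs agree at all $t_i$ for suitable initial states.
		\item[(c)] If $N<(m+1)(n+1)$, there are two different controllable pairs $(A,B)$ of order $n$ whose states agree at all $t_i$ for suitable initial states.
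	\end{enumerate}
	In each case, all eigenvalues can be chosen in any prescribed nonempty open real interval.
\end{thm}
\begin{proof}
	Take $\nu=n$ for (a) and $\nu=2n$ for (b). By adding instants, we may assume that $N=(m+1)\nu+m-1$. If a nonzero row $\eta$ annihilates all $u(t_i)$, then (a) is immediate, and (b) follows by adding $\eta$ to a row of $D$. Assume therefore that the vectors $u(t_i)$ span $\R^m$.

	For $\lambda\in\R^\nu$, consider the scalar systems $\dot x_k=\lambda_kx_k+b_ku$ and the equations
	\begin{equation}
		\sum_{k=1}^\nu x_k(t_i)+\eta u(t_i)=0,\qquad i=1,\ldots,N.
		\label{silent}
	\end{equation}
	They are linear and homogeneous in the $N+1$ scalar unknowns contained in $x_k(0)$, $b_k$ and $\eta$. Hence, they have a nonzero solution. We claim that, for almost all $\lambda$, there is a solution with every $b_k\neq0$.

	Let $\Phi(\lambda)$ be the matrix of (\ref{silent}), and let $\Phi_k(\lambda)$ be the matrix obtained by appending the equations $b_k=0$. These matrices are analytic in $\lambda$, so each attains its maximal rank almost everywhere. Permuting the modes shows that the maximal rank of $\Phi_k$ does not depend on $k$.

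	Suppose that it equals the maximal rank of $\Phi$. Then, for almost all $\lambda$, every solution has $b_1=\cdots=b_\nu=0$. A nonzero solution thus satisfies $\sum_kx_k(0)e^{\lambda_kt_i}=-\eta u(t_i)$ for all $i$. Some $x_k(0)$ is nonzero, because the input samples span $\R^m$. Choose $m+1$ such vectors $\lambda$ whose $(m+1)\nu$ entries are all distinct. The corresponding rows $\eta$ are linearly dependent. We obtain a nonzero sum of at most $(m+1)\nu$ real exponentials with $N\geq(m+1)\nu$ zeros, which is impossible.

	Hence, for almost all $\lambda$, each condition $b_k=0$ defines a proper subspace of the solution space. Finitely many proper subspaces do not cover it, and the claim follows.

	Choose such a $\lambda$ with distinct entries in the prescribed interval. The resulting diagonal system is controllable, and (\ref{silent}) proves (a). For (b), use the outputs $\sum_{k\leq n}x_k+\eta u$ and $-\sum_{k>n}x_k$, with any further outputs set to zero. The two systems are minimal and have disjoint poles.

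	For (c), take $\nu=n+1$, $N=(m+1)\nu-1$ and $\eta=0$. There is again a nonzero solution. Since $N\geq\nu$, no nonzero solution has all $b_k=0$ when the $\lambda_k$ are distinct. The rank argument therefore gives a solution with every $b_k\neq0$. The states $(x_1,\ldots,x_n)$ and $(x_1,\ldots,x_{n-1},-x_{n+1}-\sum_{k<n}x_k)$ agree at all $t_i$, and they belong to controllable systems with different spectra.
\end{proof}

Thus, the length in Theorem~\ref{thmmain} is minimal, as is the length in Theorem~\ref{thmpe} for $L=1$. This remains so if nonuniform sampling is allowed and the poles are known to be real and stable.

\subsection{Characterization of the inputs}

In discrete time, an input serves all systems exactly when its Hankel matrix has full row rank \cite{Shakouri2025}. For sampled CT systems at the minimal length, the corresponding property turns out to be definiteness.

\begin{thm}
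	\label{thmchar}
	Let $m=1$ and let $u$ be smooth on an open interval $\I$. The following statements are equivalent.
	\begin{enumerate}
		\item[(a)] Either $u$ or $-u$ is a Laplace input on $\I$.
		\item[(b)] For all $n$, $T>0$ and $t$ with $[t,t+2nT]\subset\I$, condition (\ref{pecond}) with $L=1$ and $N=2n+1$ holds for every controllable system of order $n$ and every initial state.
		\item[(c)] For all $n$, $T>0$ and $t$ with $[t,t+4nT]\subset\I$, any two controllable single-output systems of order $n$ whose outputs agree at $t,t+T,\ldots,t+4nT$ for some initial states have the same transfer function.
	\end{enumerate}
\end{thm}
\begin{proof}
	A time shift of a Laplace input is a Laplace input. Hence, (a) implies (b) and (c) by Theorems~\ref{thmpe} and~\ref{thmmain}. Assume now that (b) or (c) holds. The idea is to test $u$ on systems with one very fast oscillatory mode.

	\textit{Step 1: A common consequence of (b) and (c).} Let $\nu\geq4$ be even and let $[t,t+2\nu T]\subset\I$. Let $\chi$ be real and monic of degree $\nu$, with at most two nonreal roots and with distinct numbers $e^{\lambda_kT}$. We show that no real polynomial $q$ of degree at most $\nu$ and coprime to $\chi$ satisfies
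	\begin{equation}
		K_\chi q(\partial)u(t+iT)=0,\qquad i=0,\ldots,\nu.
		\label{forbidden}
	\end{equation}

	Otherwise, take a minimal realization of $q/\chi$. The pair $(C,e^{AT})$ is observable, so $x(t)$ can be chosen such that $y(t+iT)=0$ for $i<\nu$. By (\ref{sampled}) and (\ref{forbidden}), this extends to all $i\leq2\nu$, which contradicts (b) for $n=\nu$. Splitting the poles into two sets of size $\nu/2$, each closed under conjugation, expresses $y$ as the difference of the outputs of two minimal systems with disjoint poles. This contradicts (c) for $n=\nu/2$.

	\textit{Step 2: Orthogonal polynomials.} By Step 1, $u$ satisfies no equation $q(\partial)u=0$ with $q\neq0$ on any subinterval. Indeed, (\ref{forbidden}) would then hold for small $T$ and any $\chi$ of sufficiently large even degree with distinct real roots that are not roots of $q$.

	If a Wronskian vanishes on an interval, the functions are linearly dependent on some subinterval \cite{Bocher1900}. Hence, each determinant $\det[\partial^{i+j}u(t)]_{i,j=0}^k$ is nonzero on an open dense subset of $\I$. By Baire's theorem, all of them are nonzero on a dense set. Fix $t_0$ in this set, and define $\Lf(f):=f(\partial)u(t_0)$ for polynomials $f$.

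	The functional $\Lf$ has monic orthogonal polynomials $P_k$ of every degree, with $h_k:=\Lf(P_k^2)\neq0$. For $k\geq1$, they satisfy
	\begin{equation}
		P_{k+1}=(s-\delta_k)P_k-\gamma_kP_{k-1},\quad \gamma_k=h_k/h_{k-1},
		\label{rec}
	\end{equation}
	with real $\delta_k$ \cite[Ch.~I]{Chihara1978}. In particular, consecutive $P_k$ are coprime.

	Fix an even $\nu\geq4$ and set $\Psi:=P_{\nu+2}/P_{\nu+1}$. Let $\Omega$ be the open upper half-plane without the zeros of $P_{\nu+1}$. For $\zeta\in\Omega$, define $\rho_\zeta(s):=(s-\zeta)(s-\bar\zeta)$ and
	\begin{equation*}
		Z(\zeta):=\big[\Lf(s^{i+j}\rho_\zeta)\big]_{i,j=0}^{\nu}.
	\end{equation*}
	We will use the Christoffel-type identity
	\begin{equation}
		\det Z(\zeta)=h_0\cdots h_\nu\,|P_{\nu+1}(\zeta)|^2\,\frac{\im\Psi(\zeta)}{\im\zeta}.
		\label{christoffel}
	\end{equation}
	To verify it, consider the map
	\begin{equation*}
		f\mapsto\big(\Lf(f),\ldots,\Lf(s^\nu f),f(\bar\zeta),f(\zeta)\big)
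	\end{equation*}
	on polynomials of degree at most $\nu+2$. Its determinant in the basis $1,s,\rho_\zeta,\ldots,s^\nu\rho_\zeta$ is $(\zeta-\bar\zeta)\det Z(\zeta)$. In the basis $P_0,\ldots,P_{\nu+2}$, it is $2\imath\,h_0\cdots h_\nu|P_{\nu+1}(\zeta)|^2\im\Psi(\zeta)$. The change of basis has determinant one, which proves (\ref{christoffel}).

	\textit{Step 3: $\im\Psi\geq0$ on $\Omega$.} Since $\Psi(\zeta)=\zeta+O(1)$ at infinity, $\im\Psi$ is positive somewhere in $\Omega$. Suppose that it is also negative somewhere. Then there is a compact segment $S\subset\Omega$ such that $\det Z$ has opposite signs at its endpoints. Along $S$, this determinant is a nonzero polynomial and has finitely many zeros.

	Let $\zeta$ be such a zero, and identify a nonzero vector in $\ker Z(\zeta)$ with a polynomial $q$. Then $\rho_\zeta q$ is orthogonal to all polynomials of degree at most $\nu$ and vanishes at $\zeta$. It is therefore a nonzero multiple of $P_{\nu+2}-\Psi(\zeta)P_{\nu+1}$. Thus, $q$ is unique up to scaling and has degree exactly $\nu$. Choose distinct real numbers $\lambda_1,\ldots,\lambda_{\nu-2}$ that are roots of none of these finitely many $q$.

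	For $T>0$, $l\in\mathbb{N}$ and $\zeta\in S$, let $\lambda:=\zeta+2\pi\imath l/T$. Let $\chi$ have the roots $\lambda_1,\ldots,\lambda_{\nu-2},\lambda,\bar\lambda$, and define the real matrix
	\begin{equation*}
		Z_{T,l}(\zeta):=\frac{|\lambda|^2}{T^\nu}\Big[(\Delta/T)^i\partial^jK_\chi u(t_0)\Big]_{i,j=0}^\nu.
	\end{equation*}
	It is continuous in $\zeta$, and its kernel consists of the polynomials that satisfy (\ref{forbidden}) at $t=t_0$.

	By (\ref{ibp}), $-\lambda K_\lambda=\sigma-e^{\zeta T}-K_\lambda\partial$. For fixed $T$, the integral kernel of $K_\lambda$ is bounded uniformly in $l$ and $\zeta$. The identity thus shows that $K_\lambda f=O(1/l)$ for every smooth $f$. Applying this bound to the derivatives of $f$ gives $-\lambda K_\lambda f\to(\sigma-e^{\zeta T})f$ as $l\to\infty$, together with all derivatives. The same holds for $\bar\lambda$. Hence, the $(i,j)$ entry of $Z_{T,l}(\zeta)$ tends to
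	\begin{equation*}
		\Big(\frac{\Delta}{T}\Big)^{i}\partial^j\,\frac{\sigma-e^{\zeta T}}{T}\,\frac{\sigma-e^{\bar\zeta T}}{T}\prod_{k=1}^{\nu-2}\frac{K_{\lambda_k}}{T}\,u(t_0).
	\end{equation*}
	As $T\to0$, this tends to $\Lf(s^{i+j}\rho_\zeta)$. Both limits are uniform on $S$. We can therefore choose a sequence of pairs $(T,l)$ with $T\to0$ and $l\to\infty$ along which $Z_{T,l}\to Z$ uniformly on $S$.

	Far enough along this sequence, $\det Z_{T,l}$ changes sign on $S$. It then has a zero $\zeta_T\in S$ with a real kernel vector $q_T$ of unit norm. A subsequence of $(\zeta_T,q_T)$ converges to some $(\zeta,q)$ with $Z(\zeta)q=0$ and $q\neq0$. Since $\deg q=\nu$, the roots of $q_T$ converge to those of $q$, whereas $|\lambda|\to\infty$. Thus, $q_T$ is eventually coprime to $\chi$. The exponentials of the roots of $\chi$ required in Step 1 are distinct once $T\im\zeta_T<\pi$. This contradicts Step 1.

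	\textit{Step 4: Definiteness.} A real rational function with nonnegative imaginary part in the upper half-plane has only real simple poles, with negative residues. This follows by examining the leading term at each pole. Suppose that $P_{k+1}/P_k$ has this property for some $k\geq1$. By (\ref{rec}),
	\begin{equation*}
		\gamma_k\frac{P_{k-1}(s)}{P_k(s)}=\sum_{i=1}^k\frac{\omega_i}{s-s_i},\qquad \omega_i>0,\ s_i\in\R.
	\end{equation*}
	It follows that $\gamma_k=\sum_i\omega_i>0$ and that $P_k/P_{k-1}$ has the same property. Starting from Step 3 and descending gives $\gamma_1,\ldots,\gamma_{\nu+1}>0$. Since $\nu$ is arbitrarily large, all $h_k$ have the sign of $h_0=u(t_0)$. By density of the points $t_0$,
	\begin{equation}
		u(t)\big[\partial^{i+j}u(t)\big]_{i,j=0}^k\succeq0\quad\text{for all }t\in\I,\ k\geq0.
		\label{psd}
	\end{equation}

	\textit{Step 5: The measure.} We finish with a classical argument of Bernstein and Hamburger; see \cite{Widder1941}. By (\ref{psd}) with $k=1$, $\log|u|$ is convex on each component of $\{u\neq0\}$. A convex function cannot tend to $-\infty$ at a finite endpoint, so $u$ has no zeros in $\I$. After a change of sign, assume that $u>0$.

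	All even derivatives of $u$ are nonnegative by (\ref{psd}). Taylor's formula then gives
	\begin{equation*}
		\frac{2\tau^{2k}}{(2k)!}\,\partial^{2k}u(t)\leq u(t+\tau)+u(t-\tau)
	\end{equation*}
	whenever $t\pm\tau\in\I$. Moreover, $(\partial^{2k+1}u)^2\leq\partial^{2k}u\,\partial^{2k+2}u$. These bounds show that $u$ is analytic on $\I$.

	By (\ref{psd}) and Hamburger's moment theorem, there is a positive measure $\mu_0$ on $\R$ with moments $\partial^ku(t_0)$. The bound above gives $\int\cosh(s\tau)\,d\mu_0<\infty$ for small $\tau$. Hence, $u(t)=\int e^{s(t-t_0)}d\mu_0(s)$ near $t_0$. The Laplace transform of a positive measure is singular at each finite endpoint of its interval of convergence \cite[Ch.~II, \S5]{Widder1941}. The representation therefore holds on all of $\I$. Finally, $\mu_0$ is not concentrated on a finite set, by the first paragraph of Step 2. This proves (a).
\end{proof}

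\section{DISCUSSION}
\label{secdisc}

\subsection{On state samples}

If the state is measured, roughly half as many samples are enough. The next result replaces the continuous state record of \cite{Lopez2022} by finitely many values.

\begin{thm}
	\label{thmstate}
	Let $(A,B)$ be controllable, $T>0$ and $N\geq(m+1)(n+1)+1$. Let a Laplace input on $\I\supset[0,(N-1)T]$ be applied from any initial state. Then $(A,B)$ is the only pair of its dimensions that reproduces the samples $x(iT)$, $i=0,\ldots,N-1$.
\end{thm}
\begin{proof}
	Suppose that $(A',B')$ reproduces the samples, and set $\Gamma(s):=\int_0^Te^{A'(T-\tau)}e^{s\tau}d\tau$. Then $e^{sT}I-e^{A'T}=\Gamma(s)(sI-A')$, and variation of constants gives
	\begin{equation*}
		(\sigma-e^{A'T})x(iT)=\langle\Gamma B'v\rangle_{iT},\quad i=0,\ldots,N-2.
	\end{equation*}
	Let $\chi(s)=\det(sI-A)$ and $Q(s)=\adj(sI-A)B$. Eliminating $x$ between these equations and (\ref{key}) with $y=x$ yields
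	\begin{equation*}
		\langle\beta_\chi\Gamma Ev\rangle_{iT}=0,\qquad i=0,\ldots,\kappa,
	\end{equation*}
	where $\kappa:=m(n+1)$ and
	\begin{equation*}
		E:=(sI-A')Q-\chi B'=(A-A')Q+\chi(B-B').
	\end{equation*}
	If $E=0$, the coefficient of $s^n$ gives $B=B'$, and controllability gives $A=A'$.

	Suppose that $E\neq0$. The complex rows $\xi$ with $\xi(A')^kE=0$ for all $k\geq0$ form a proper $A'$-invariant subspace. An eigenvector in the quotient by this subspace provides $\xi$ and $\lambda$ such that $q:=\xi E\neq0$ and $\xi(A')^kE=\lambda^kq$ for all $k$. Thus, $\deg q\leq n$ and $\langle\beta_\chi\beta_\lambda qv\rangle_{iT}=0$ for $i\leq\kappa$. If $\lambda$ is real, Lemma~\ref{lemsign} applied to $\re q$ and $\im q$ gives $q=0$, a contradiction.

	If $\lambda$ is not real, apply $\sigma-e^{\bar\lambda T}$ to obtain
	\begin{equation*}
		\langle\beta_\chi\beta_\lambda\beta_{\bar\lambda}\,\varphi\rangle_{iT}=0,\quad i<\kappa,\qquad \varphi:=(s-\bar\lambda)qv.
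	\end{equation*}
	Take any finite ordered subset of $J$ on which $\varphi\neq0$, and sum the angles in $[0,\pi]$ between consecutive values of $\varphi$. The factor $s-\bar\lambda$ contributes less than $\pi$. The factor $qv$ contributes at most $n\pi$ within each $J_j$, and at most $\pi$ at each of at most $m-1$ transitions. The sum is therefore less than $\kappa\pi$. Divided by $\pi$, it is the mean over $\theta\in[0,2\pi]$ of the number of sign changes of $\re(e^{\imath\theta}\varphi)$ on the subset.

	If every $\theta$ gave at least $\kappa$ sign changes on $J$, then by compactness one finite subset would exhibit them for all $\theta$, contradicting this bound. Hence, some $\theta$ gives fewer than $\kappa$, and Lemma~\ref{lemsign} yields $\re(e^{\imath\theta}\varphi)=0$. Each entry of $-\imath e^{\imath\theta}(s-\bar\lambda)q$ is then a real polynomial of degree at most $n+1$ that vanishes at $\lambda$ and $\bar\lambda$. It is zero or has fewer than $n$ real zeros. A second application of Lemma~\ref{lemsign} gives $q=0$, again a contradiction.
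\end{proof}

By Theorem~\ref{thmlower}(c), this length is within one sample of the minimum.

\subsection{Practical considerations}

The uniqueness in Theorem~\ref{thmmain} is stable under perturbations of the samples, also at pathological periods.

\begin{cor}
	Fix $n$, $p$, $T$, $N$ and a Laplace input as in Theorem~\ref{thmmain}, a norm on polynomial coefficients, and $\varrho>0$. There is a constant $c$ such that any two systems of order $n$ with spectral radii at most $\varrho$ satisfy, for all initial states,
	\begin{equation*}
		\|\chi_2Q_1-\chi_1Q_2\|\leq c\max_{0\leq i<N}\|y_1(iT)-y_2(iT)\|.
	\end{equation*}
	Here, $\chi_k$ is the characteristic polynomial of system $k$, and $Q_k/\chi_k$ is its transfer function.
\end{cor}
\begin{proof}
	Let $\chi:=\chi_1\chi_2$. For two different outputs, the right-hand side of (\ref{cross}) becomes $\chi_T(\sigma)(y_1-y_2)(iT)$. By Lemma~\ref{lemsign}, the linear map $E\mapsto(\langle\beta_\chi Ev\rangle_{iT})_{i<N-2n}$ is injective on polynomial matrices of degree at most $2n$. By dominated convergence, it is continuous in $\chi$, which ranges over a compact set. Its smallest singular value is therefore bounded away from zero, while the coefficients of $\chi_T$ are bounded.
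\end{proof}

We make no claim that $c$ is moderate. Moment matrices of positive measures are typically ill conditioned, and so are the high-order differences in Theorem~\ref{thmhankel}. For noisy data, longer experiments with other inputs may well be preferable. Moreover, the input has to be applied as a CT signal, since its shape between the samples is what separates aliased systems.

\section{CONCLUSIONS}
\label{secconc}

We have shown that $(m+1)(2n+1)-1$ noise-free output samples of one explicit experiment determine every input-output trajectory of a controllable CT system of order at most $n$, at any sampling period. No experiment fixed in advance does so with fewer samples. The same inputs satisfy the excitation condition of \cite{Lopez2022} without any restriction on the period. For a single input, they are, up to sign, the only smooth signals that attain the minimal length for all orders, periods and starting times.

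Several questions remain open. We have not determined the minimal length for (\ref{pecond}) when $L>1$, or closed the gap of one sample for state data. It is also open whether the $\lfloor n/2\rfloor$ additional samples in Theorem~\ref{thmhankel} can always be avoided, and how Theorem~\ref{thmchar} extends to several inputs.

\end{document}
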